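# A SHORT PROOF OF THE SUPERLINEAR CONVERGENCE OF A TWO-STEP PRIMAL-DUAL INTERIOR POINT METHOD FOR NONLINEAR SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract** Yamakawa and Yamashita proposed an interior point method for nonlinear semidefinite programming that solves two linear systems with one coefficient matrix per iteration. They proved its superlinear convergence from well-centered interior points near a Karush-Kuhn-Tucker (KKT) point. Their assumptions are a Lipschitz continuous KKT Jacobian, second-order sufficiency, strict complementarity, nondegeneracy and two conditions on the scaling. We give a short proof of this theorem under the same assumptions. One estimate handles both steps, and an elementary sign argument shows that the new points are interior. The proof needs neither the central path nor a continuation argument. It also shows that the order of convergence is exactly $1+\tau$, the exponent in the update of the barrier parameter.

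**Keywords:** Optimization, nonlinear semidefinite programming, primal-dual interior point method, simplified Newton method, strict complementarity, superlinear convergence

## 1. Introduction

This paper concerns the nonlinear semidefinite programming (SDP) problem

$$\underset{x\in\mathbf R^n}{\text{minimize}}\quad f(x)\qquad\text{subject to}\quad g(x)=0,\quad X(x)\succeq0. \tag{1.1}$$

Here $\mathbf S^p$ is the space of real symmetric matrices of order $p$, and $f:\mathbf R^n\to\mathbf R$, $g:\mathbf R^n\to\mathbf R^m$ and $X:\mathbf R^n\to\mathbf S^p$ are of class $C^2$.

Yamashita, Yabe and Harada [11] gave a globally convergent primal-dual interior point method for (1.1). Yamashita and Yabe [9] established local superlinear convergence, using two Newton steps per iteration for scaled directions. Yamakawa and Yamashita [8] allowed a shift in the equality constraints and showed that the second step may reuse the matrix of the first. Later, Okuno and Fukushima [6] analyzed a two-step method for semi-infinite problems, and Okuno [5] analyzed one based on the Monteiro-Tsuchiya directions. Both form a new system for the second step. A survey of methods for (1.1) is given in [10].

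Our subject is the main theorem of Yamakawa and Yamashita [8, Theorem 4.3]. Its proof uses nine lemmas. It obtains the central path from the implicit function theorem, derives an error bound relative to that path, and estimates the residuals of the two steps separately. It then makes two further estimates along the steps, to show by continuation that $X(x)$ and its multiplier $Z$ never become singular.

We replace this argument by two observations.

1. Strict complementarity gives $X(x)+Z\succ0$ near the solution. There, $X(x)Z+ZX(x)\succ0$ already forces $X(x)\succ0$ and $Z\succ0$. Hence a nearby point whose residual is smaller than the barrier parameter is interior, however it was reached.
2. The two steps apply the same simplified Newton map, so one estimate covers both. Distances need only be measured from the solution, and the central path plays no role.

The estimate for the simplified Newton map is classical [7]. The matrix fact in the first observation is a variant of a standard property of symmetrized products [2, Chapter 1], and a related identity underlies smoothing methods [3]. The algorithm, the neighborhoods and the exponents come from [8, 9]. Our contribution is the shorter proof, and in particular the use of the first observation to remove the analysis of interiority along the steps.

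Section 2 recalls the optimality conditions, and Section 3 states the algorithm. Section 4 contains the proof, and Section 5 concludes. Appendix A proves the nonsingularity of the KKT Jacobian, which [8] quotes from [9]. The other two appendices are supplements that Section 4 does not depend on. Appendix B recovers the particular threshold constructed in [8], and Appendix C checks the scaling assumptions for two standard directions.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Euclidean, Frobenius and operator norms, and $\langle U,V\rangle:=\operatorname{tr}(UV^\top)$. Stacked column vectors are written $[x,y,z]$. The relation $a\asymp b$ means that $a=O(b)$ and $b=O(a)$.

## 2. Preliminaries

This section fixes the notation, which largely follows [8].

### 2.1. Some operators

- (i) The map $\operatorname{svec}:\mathbf S^p\to\mathbf R^{p(p+1)/2}$ lists the lower triangular entries, with the off-diagonal ones multiplied by $\sqrt2$. It is a linear isometry.
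- (ii) The derivative of $X$ at $x$ is $\mathcal A(x):\mathbf R^n\to\mathbf S^p$, and its adjoint is $\mathcal A^*(x)$. The matrix $A(x)$ is given by $A(x)h=\operatorname{svec}(\mathcal A(x)h)$.
- (iii) For $U,V\in\mathbf S^p$, let $U\circ V:=\frac12(UV+VU)$. The matrix $U\otimes_SI$ is given by $(U\otimes_SI)\operatorname{svec}(V)=\operatorname{svec}(U\circ V)$.

The matrix $U\otimes_SI$ is symmetric, with eigenvalues $\frac12(\lambda_i(U)+\lambda_j(U))$ for $i\le j$. Thus its operator norm is $\|U\|_2$, and it is nonsingular if $U\succ0$.

### 2.2. Optimality conditions for nonlinear SDP

For $w=[x,y,\operatorname{svec}(Z)]$, let $L(w):=f(x)-g(x)^\top y-\langle X(x),Z\rangle$. Fix $\kappa\ge0$. The residual of the generalized shifted barrier KKT conditions with parameter $\mu\ge0$ is

$$r(w,\mu):=\begin{bmatrix}\nabla_xL(w)\\ g(x)+\kappa\mu y\\ \operatorname{svec}(X(x)\circ Z-\mu I)\end{bmatrix}=r(w,0)+\mu c(w),\qquad c(w):=\begin{bmatrix}0\\ \kappa y\\ -\operatorname{svec}(I)\end{bmatrix}. \tag{2.1}$$

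A KKT point is a point with $r(w,0)=0$, $X(x)\succeq0$ and $Z\succeq0$. The set of interior points is

$$\mathcal W:=\{w\mid X(x)\succ0,\ Z\succ0\}.$$

On $\mathcal W$ we have $\operatorname{tr}(X(x)Z)>0$, so $r(w,0)\ne0$.

With $J_g$ denoting the Jacobian of $g$, the Jacobian of $r(\cdot,\mu)$ is

$$M(w,\mu):=\begin{bmatrix}\nabla^2_{xx}L(w)&-J_g(x)^\top&-A(x)^\top\\ J_g(x)&\kappa\mu I&0\\ (Z\otimes_SI)A(x)&0&X(x)\otimes_SI\end{bmatrix}.$$

## 3. Two-Step Primal-Dual Interior Point Method

We now recall the method of [8], abbreviating $X(x)$ to $X$.

### 3.1. Newton equation with a scaling

At $w\in\mathcal W$, one chooses a nonsingular matrix $T$ for which $\tilde X:=TXT^\top$ and $\tilde Z:=T^{-\top}ZT^{-1}$ commute. The scaled Newton system consists of the first two block rows of $M(w,\mu)\Delta w=-r(w,\mu)$ and the equation

$$\tilde Z\circ\big(T(\mathcal A(x)\Delta x)T^\top\big)+\tilde X\circ\big(T^{-\top}\Delta Z\,T^{-1}\big)=\mu I-\tilde X\circ\tilde Z. \tag{3.1}$$

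**Assumption 1.** (S1) For some matrix $P(w)$, equation (3.1) has the same solutions as

$$\big((Z\otimes_SI)A(x)+P(w)\big)\Delta x+(X\otimes_SI)\operatorname{svec}(\Delta Z)=\operatorname{svec}(\mu I-X\circ Z).$$

Let $M_P(w,\mu)$ be $M(w,\mu)$ with $P(w)$ added to its lower left block. The scaled Newton system then reads $M_P(w,\mu)\Delta w=-r(w,\mu)$.

### 3.2. Two steps with the same coefficient matrix

We omit the stopping test, since we study the infinite sequence.

**Algorithm 3.1.** [8, Algorithm 3.2]

**Step 0.** Take $\kappa\ge0$, $\tau\in(0,\frac12)$ and $w_0\in\mathcal W$. Let $k:=0$.

**Step 1.** Let $\mu_k:=\|r(w_k,0)\|^{1+\tau}$ and $B_k:=M_P(w_k,\mu_k)$.

**Step 2.** Compute

$$\hat w_k:=w_k-B_k^{-1}r(w_k,\mu_k),\qquad w_{k+1}:=\hat w_k-B_k^{-1}r(\hat w_k,\mu_k).$$

**Step 3.** Increase $k$ by one and return to Step 1.

## 4. Local and Superlinear Convergence of Algorithm 3.1

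We first state the remaining assumptions of [8], and then prove the theorem.

### 4.1. Assumptions and some resulting properties

Fix a KKT point $w^*=[x^*,y^*,\operatorname{svec}(Z^*)]$, and put $X^*:=X(x^*)$ and $M_*:=M(w^*,0)$.

**Assumption 2.**

- (A1) The map $M(\cdot,0)$ has a Lipschitz constant $L_M>0$, in the Frobenius norm, on a closed ball of radius $\nu_L>0$ about $w^*$.
- (A2) The point $x^*$ satisfies the second-order sufficient condition.
- (A3) The point $x^*$ satisfies strict complementarity.
- (A4) The point $x^*$ is nondegenerate.

Conditions (A2)–(A4) enter only through the following known fact [9, Theorem 1]. Appendix A gives their definitions and a proof.

**Theorem 4.1.** *Under* (A2)–(A4), *$X^*+Z^*\succ0$ and $M_*$ is nonsingular.*

Let $\mathcal V$ be the closed ball about $w^*$ of any radius $\nu\in(0,\nu_L]$ with $\nu L_M\|M_*^{-1}\|_2\le1$. On $\mathcal V$, (A1) gives $\|r(w,0)-M_*(w-w^*)\|\le\frac12L_M\|w-w^*\|^2$. Hence

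$$\frac{\|w-w^*\|}{2\|M_*^{-1}\|_2}\le\|r(w,0)\|\le2\|M_*\|_2\|w-w^*\|\qquad\text{for all }w\in\mathcal V. \tag{4.1}$$

Fix $\rho$ and $\sigma$ with $\frac{\tau}{1-\tau}<\rho\le1$ and $0<\sigma<\frac{\rho-\tau}{1+\tau}$. The upper bound on $\sigma$ and the lower bound on $\rho$ say precisely that

$$(1+\tau)(1+\sigma)<1+\rho,\qquad(1+\tau)(1+\rho)<1+2\rho. \tag{4.2}$$

For $\alpha\in\{\sigma,\rho\}$ and $\eta>0$, define

$$\mathcal N_\alpha(\eta):=\{w\in\mathcal V\cap\mathcal W\mid\|r(w,\eta)\|\le\eta^{1+\alpha}\}.$$

**Assumption 3.** (S2) There are $\theta_P,U_P>0$ such that $\|P(w)\|_F\le U_P\eta^\rho$ whenever $0<\eta\le\theta_P$ and $w\in\mathcal N_\rho(\eta)$.

### 4.2. Proof of superlinear convergence

Two real numbers with positive sum and positive product are both positive. The same is true of symmetric matrices.

**Lemma 4.1.** *Let $U,V\in\mathbf S^p$. If $U+V\succ0$ and $U\circ V\succ0$, then $U\succ0$ and $V\succ0$.*

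*Proof.* Let $Uv=\lambda v$ with $\|v\|=1$, and put $\zeta:=v^\top Vv$. Then $\lambda+\zeta=v^\top(U+V)v>0$ and $\lambda\zeta=v^\top(U\circ V)v>0$, so $\lambda>0$. Thus $U\succ0$, and by symmetry $V\succ0$. $\square$

**Theorem 4.2.** *Under Assumptions 1, 2 and 3, there is $\theta>0$ with the following property. If $w_0\in\mathcal N_\rho(\eta_0)$ for some $\eta_0\in(0,\theta]$, then Algorithm 3.1 is well defined, $w_k\to w^*$, and for all $k\ge0$,*

$$\hat w_k\in\mathcal N_\sigma(\mu_k),\qquad w_{k+1}\in\mathcal N_\rho(\mu_k),\qquad\|w_{k+1}-w^*\|\asymp\|w_k-w^*\|^{1+\tau}.$$

*In particular, all iterates are interior points and the convergence is superlinear.*

*Proof.* Consider one iteration from a point $w\in\mathcal N_\rho(\eta)$, with $\mu:=\|r(w,0)\|^{1+\tau}$ and $B:=M_P(w,\mu)$. Each assertion below holds for all sufficiently small $\eta>0$. The thresholds and the implied constants do not depend on $w$ or $\eta$.

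*The size of the error.* By (2.1), $\|r(w,0)\|$ differs from $\eta\|c(w)\|$ by at most $\eta^{1+\rho}$. The function $\|c\|$ is at least $\sqrt p$ and is bounded on $\mathcal V$. Together with (4.1), this gives

$$\|w-w^*\|\asymp\|r(w,0)\|\asymp\eta,\qquad\mu\asymp\eta^{1+\tau}. \tag{4.3}$$

In particular, $0<\mu\le\eta/2<1$. By (A1) and (S2), $B=M_*+O(\eta^\rho)$. Hence $B$ is nonsingular and $B^{-1}=O(1)$.

*The two steps.* Let $u=w^*+O(\eta)$ and $d:=-B^{-1}r(u,\mu)$. Then $r(u,\mu)=O(\eta)$ by (2.1) and (4.1), so $u+td=w^*+O(\eta)$ for $0\le t\le1$. By (A1),

$$M(u+td,\mu)=M_*+O(\eta)=B+O(\eta^\rho).$$

Since $r(u,\mu)=-Bd$, we obtain

$$r(u+d,\mu)=\int_0^1\big[M(u+td,\mu)-B\big]d\;\mathrm dt=O\big(\eta^\rho\|r(u,\mu)\|\big). \tag{4.4}$$

Apply this first to $u=w$, which produces $\hat w$, and then to $u=\hat w$, which produces the next iterate $w^+$. Both points are $w^*+O(\eta)$, so they lie in $\mathcal V$. Moreover,

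$$r(\hat w,\mu)=O(\eta^{1+\rho}),\qquad r(w^+,\mu)=O(\eta^{1+2\rho}).$$

Since $\mu\asymp\eta^{1+\tau}$, the strict inequalities (4.2) yield

$$\|r(\hat w,\mu)\|\le\mu^{1+\sigma},\qquad\|r(w^+,\mu)\|\le\mu^{1+\rho}. \tag{4.5}$$

*Interiority.* At each of $\hat w$ and $w^+$, (4.5) gives $\|X\circ Z-\mu I\|_F<\mu$, and hence $X\circ Z\succ0$. Also $X+Z=X^*+Z^*+O(\eta)\succ0$. By Lemma 4.1, both points lie in $\mathcal W$. Thus $\hat w\in\mathcal N_\sigma(\mu)$ and $w^+\in\mathcal N_\rho(\mu)$.

*Induction.* Choose $\theta$ so that all of the above holds for $\eta\le\theta$, and put $\eta_{k+1}:=\mu_k$. By induction, every iteration is defined, the stated inclusions hold, and $\eta_{k+1}\le\eta_k/2$. Now (4.3) gives $w_k\to w^*$ and

$$\|w_{k+1}-w^*\|\asymp\eta_{k+1}\asymp\eta_k^{1+\tau}\asymp\|w_k-w^*\|^{1+\tau}.\qquad\square$$

To compare with [8, Theorem 4.3], take $\mathcal V$ to be the ball called $\mathcal V_N$ there, which meets our condition on the radius. Our starting set $\bigcup_{0<\eta\le\theta}\mathcal N_\rho(\eta)$ is then the set $\Theta_2(\theta)\cap\mathcal W$ of [8]. That paper also requires $\frac12<\rho<1$, and its constants require $p\ge2$. Neither restriction is needed here.

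## 5. Concluding Remarks

We have derived the local convergence theorem of [8] from the identity (4.4) and Lemma 4.1. Apart from smoothness and the scaling conditions, the proof uses only two properties of the solution: $M_*$ is nonsingular and $X^*+Z^*\succ0$. The interiority argument does not refer to the search direction. It therefore applies to any method that produces points sufficiently near a strictly complementary solution with $\|X\circ Z-\mu I\|_F<\mu$.

## References

[1] F. Alizadeh, J.-P.A. Haeberly, and M.L. Overton: Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results. *SIAM Journal on Optimization*, **8** (1998), 746–768.

[2] R. Bhatia: *Positive Definite Matrices* (Princeton University Press, 2007).

[3] X. Chen and P. Tseng: Non-interior continuation methods for solving semidefinite complementarity problems. *Mathematical Programming*, **95** (2003), 431–474.

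[4] R.D.C. Monteiro: Primal-dual path-following algorithms for semidefinite programming. *SIAM Journal on Optimization*, **7** (1997), 663–678.

[5] T. Okuno: Local convergence of primal-dual interior point methods for nonlinear semidefinite optimization using the Monteiro-Tsuchiya family of search directions. arXiv:2009.03020 (2020).

[6] T. Okuno and M. Fukushima: Primal-dual path following method for nonlinear semi-infinite programs with semi-definite constraints. arXiv:1810.00353 (2018).

[7] J.M. Ortega and W.C. Rheinboldt: *Iterative Solution of Nonlinear Equations in Several Variables* (Academic Press, 1970).

[8] Y. Yamakawa and N. Yamashita: A two-step primal-dual interior point method for nonlinear semidefinite programming problems and its superlinear convergence. *Journal of the Operations Research Society of Japan*, **57** (2014), 105–127.

[9] H. Yamashita and H. Yabe: Local and superlinear convergence of a primal-dual interior point method for nonlinear semidefinite programming. *Mathematical Programming*, **132** (2012), 1–30.

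[10] H. Yamashita and H. Yabe: A survey of numerical methods for nonlinear semidefinite programming. *Journal of the Operations Research Society of Japan*, **58** (2015), 24–60.

[11] H. Yamashita, H. Yabe, and K. Harada: A primal-dual interior point method for nonlinear semidefinite programming. *Mathematical Programming*, **135** (2012), 89–121.

## Appendix A.

This appendix defines (A2)–(A4) and proves Theorem 4.1 by the usual block argument; see [1] for linear SDP and [9] for (1.1). All derivatives are taken at $x^*$, and $\Lambda$ is the set of KKT multipliers $(y,Z)$ at $x^*$.

Call $h\in\mathbf R^n$ critical if $J_gh=0$, $\nabla f^\top h=0$, and the distance from $X^*+t\mathcal Ah$ to the positive semidefinite cone is $o(t)$ as $t\downarrow0$. With $\dagger$ denoting the Moore-Penrose inverse, the conditions are as follows.

- (A2) For every critical $h\ne0$, with $U:=\mathcal Ah$,
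$$\sup_{(y,Z)\in\Lambda}\Big\{h^\top\nabla^2_{xx}L(x^*,y,\operatorname{svec}(Z))h+2\operatorname{tr}\big(U(X^*)^\dagger UZ\big)\Big\}>0.$$
- (A3) Some $(y,Z)\in\Lambda$ satisfies $\operatorname{rank}X^*+\operatorname{rank}Z=p$.
- (A4) If $v\in\mathbf R^m$ and $D\in\mathbf S^p$ satisfy $J_g^\top v+\mathcal A^*D=0$ and $X^*D=0$, then $v=0$ and $D=0$.

The last condition is the full row rank condition of [8, Appendix A], written without a basis.

*Proof of Theorem 4.1.* Every multiplier satisfies $\operatorname{tr}(X^*Z)=0$ and $Z\succeq0$, hence $X^*Z=0$. Applying (A4) to the difference of two multipliers shows that $\Lambda=\{(y^*,Z^*)\}$. By (A3), in a suitable orthonormal basis,

$$X^*=\operatorname{diag}(X_1,0),\qquad Z^*=\operatorname{diag}(0,Z_2),\qquad X_1\succ0,\quad Z_2\succ0,$$

where one block may be empty. Thus $X^*+Z^*\succ0$.

Let $M_*[h,v,\operatorname{svec}(D)]=0$ and $U:=\mathcal Ah$. Then

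$$\nabla_{xx}^2L(w^*)h=J_g^\top v+\mathcal A^*D,\qquad J_gh=0,\qquad Z^*\circ U+X^*\circ D=0.$$

The blocks of the last equation give

$$D_{11}=0,\qquad U_{22}=0,\qquad D_{12}=-X_1^{-1}U_{12}Z_2.$$

Since $U_{22}=0$, we have $\nabla f^\top h=(y^*)^\top J_gh+\langle Z^*,U\rangle=0$. A Schur complement also shows that $X^*+tU+Ct^2I\succeq0$ for a fixed large $C$ and all small $t>0$. Hence $h$ is critical. Furthermore,

$$h^\top\nabla^2_{xx}L(w^*)h=\langle U,D\rangle=2\langle U_{12},D_{12}\rangle=-2\operatorname{tr}\big(U(X^*)^\dagger UZ^*\big),$$

so (A2) forces $h=0$. Then $D_{12}=0$, whence $X^*D=0$, and (A4) gives $v=0$ and $D=0$. $\square$

## Appendix B.

The theorem in [8] is stated with a particular threshold $\tilde\theta$, assembled from the constants of its proof. We check that our argument works up to that threshold, for the parameters allowed there. Only definitions are taken from [8].

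Let $\mathcal V=\mathcal V_N$. Its radius satisfies $L_MU_M\nu\le\frac38$, where $U_M\ge\|M_*^{-1}\|_2$. On $\mathcal V$ we have $\|M(w,0)-M_*\|_F\le\varepsilon/4$, where every matrix at Frobenius distance less than $\varepsilon$ from $M_*$ is nonsingular.

The constant $U_1$ bounds $\|c\|$ on $\mathcal V$. (When $\kappa>1$, the factor $\kappa$ in the printed formula for $U_1$ must be read as $\kappa^2$.) The constant $U_{\mathcal M}$ bounds the norms of the inverses of the coefficient matrices $B$. The others are

$$U_r=4U_M,\qquad\mathcal U_P=U_P(\sqrt p-1)^{-\rho},\qquad U_2=U_{\mathcal M}(1+U_1),\qquad U_3=U_2(L_MU_2+\mathcal U_P),$$

$$U_4=U_{\mathcal M}U_3,\qquad U_5=U_r(U_1+U_3)+U_4,\qquad U_6=U_4\big(L_M(U_2+U_4)+\mathcal U_P\big).$$

By its definition, $\tilde\theta$ is less than $1$, lies in the range covered by (S2), and satisfies

$$(1+U_1)^{1+\tau}\tilde\theta^\tau\le\tfrac34,\qquad\kappa\sqrt m\,\tilde\theta\le\tfrac\varepsilon4,\qquad\mathcal U_P\tilde\theta^{\frac\rho{1+\tau}}\le\tfrac\varepsilon4, \tag{B.1}$$

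$$(U_r+U_2)\tilde\theta^{\frac1{1+\tau}}\le\nu,\qquad U_5\tilde\theta\le\nu, \tag{B.2}$$

$$U_3\tilde\theta^{\frac{\rho-\tau}{1+\tau}-\sigma}\le1,\qquad U_6\tilde\theta^{\frac{2\rho-\tau}{1+\tau}-\rho}\le1. \tag{B.3}$$

*The two steps.* Let $w\in\mathcal N_\rho(\eta)$ with $\eta\le\tilde\theta$, and put $\delta:=\|r(w,0)\|=\mu^{1/(1+\tau)}$. By (2.1), $(\sqrt p-1)\eta\le\delta\le(1+U_1)\eta$. Hence $\|P(w)\|_F\le\mathcal U_P\delta^\rho$, and (B.1) gives $\mu\le\frac34\eta$ and $\|B-M_*\|_F\le\frac34\varepsilon$. Thus $B$ lies in a compact set of nonsingular matrices, and $\delta^{1+\rho}\le\mu\le\delta<1$.

For $u\in\mathcal V$ we have $\|M(u,\mu)-B\|_F\le L_M\|u-w\|+\mathcal U_P\delta^\rho$. Therefore (4.1), (B.2) and the identity in (4.4) give, in this order,

$$\|\hat w-w\|\le U_2\delta,\qquad\|\hat w-w^*\|\le(U_r+U_2)\delta\le\nu,\qquad\|r(\hat w,\mu)\|\le U_3\delta^{1+\rho},$$

$$\|w^+-\hat w\|\le U_4\delta^{1+\rho},\qquad\|w^+-w^*\|\le U_r\|r(\hat w,0)\|+U_4\mu\le U_5\mu\le\nu,\qquad\|r(w^+,\mu)\|\le U_6\delta^{1+2\rho}.$$

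Thus $\hat w,w^+\in\mathcal V$, and (B.3) gives (4.5).

*Interiority.* We apply Lemma 4.1 to $X$ and $L_MZ$. It suffices to show that $X+L_MZ\succ0$ on all of $\mathcal V$.

Let $v$ be a unit vector with $X^*v=\xi v$ and $Z^*v=\zeta v$, and put $e:=[0,0,\operatorname{svec}(vv^\top)]$. Since $(Z^*-\zeta vv^\top)v=0$, we have $M(w^*-\zeta e,0)^\top e=\xi e$. The matrix $M(w,0)$ is affine in $Z$, so the Lipschitz bound in (A1) holds on the whole line $w^*+\mathbf Re$. Consequently,

$$U_M^{-1}\le\|M_*^\top e\|\le\xi+L_M\zeta.$$

There is an orthonormal basis of such vectors $v$, so $X^*+L_MZ^*\succeq U_M^{-1}I$. On $\mathcal V$ we have $\|Z-Z^*\|_2\le\nu$, and (A1), applied to the lower right block, gives $\|X-X^*\|_2\le L_M\nu$. Hence

$$X+L_MZ\succeq(U_M^{-1}-2L_M\nu)I\succ0.$$

The induction of Theorem 4.2 now runs from any $\eta_0\le\tilde\theta$, with $\eta_{k+1}\le\frac34\eta_k$. Eventually $\eta_k\le\theta$, and Theorem 4.2 gives the convergence and its order.

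## Appendix C.

For $T=I$, Assumptions 1 and 3 hold with $P=0$. We verify them for the other two scalings treated in [8, 9], for every $\rho\in(0,1]$. Write $\operatorname{sym}(G):=\frac12(G+G^\top)$ and $U:=\mathcal A(x)\Delta x$.

In both cases, undoing the scaling turns (3.1) into

$$\mathcal H(U)+\Delta Z=\mu X^{-1}-Z,$$

with a linear map $\mathcal H$ given below. Applying the invertible map $V\mapsto X\circ V$ proves (S1), with

$$P(w)\Delta x=\operatorname{svec}\big(X\circ\mathcal H(U)-Z\circ U\big).$$

Let $w\in\mathcal N_\rho(\eta)$, $R:=XZ/\eta$ and $E:=R-I$. The eigenvalues of $E$ are real, so

$$\|E\|_F^2\le\|E\|_F^2+\operatorname{tr}(E^2)=2\|\operatorname{sym}(E)\|_F^2\le2\eta^{2\rho}.$$

Inequalities of this kind are familiar in linear SDP; see, for example, [4].

**(i) HRVW/KSH/M** ($T=X^{-1/2}$). Here $\mathcal H(U)=\operatorname{sym}(X^{-1}UZ)$, and

$$X\circ\mathcal H(U)-Z\circ U=\tfrac12\operatorname{sym}(RUZR^{-1}-UZ).$$

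**(ii) NT** ($T=W^{-1/2}$, where $W\succ0$ and $WZW=X$). Here $\tilde X=\tilde Z$, which gives $\mathcal H(U)=W^{-1}UW^{-1}$. With $S:=XW^{-1}/\sqrt\eta$,

$$X\circ\mathcal H(U)-Z\circ U=\operatorname{sym}(SUZS^{-1}-UZ).$$

The matrix $S$ is diagonalizable with positive eigenvalues, and $S^2=I+E$. For small $\eta$, it therefore equals $\sum_{j\ge0}\binom{1/2}{j}E^j$.

Thus $R$, $S$ and their inverses are all $I+O(\eta^\rho)$. Since $Z$ and $\mathcal A(x)$ are bounded on $\mathcal V$, we obtain $P(w)=O(\eta^\rho)$ in both cases, which is (S2).
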